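# Cross-validation can beat the true model in an expectile linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear model with $p$ independent Gaussian explanatory variables, of which $s$ are relevant, and with possibly asymmetric errors of finite variance. Every identifiable submodel is fitted by the expectile method on $n_{\mathcal A}$ of the $n$ observations, and one fit is chosen on the much larger validation set. We ask whether it can be more accurate than the fit of the true model. If $sp^2\ll n_{\mathcal A}^3$, no submodel gives a first-order improvement. If $sp^2\gg n_{\mathcal A}^3$, adding suitable irrelevant variables divides the squared error by an explicit multiple of $\log(sp^2/n_{\mathcal A}^3)$. In this range we find the exact first-order error of the cross-validation estimator, and show that it selects $(1-o_{\mathbb P}(1))n_{\mathcal A}$ variables. When the training size is optimized, the error has order $\sqrt{s/n}$, with a constant that does not depend on $p$, from $p\gg s^{1/4}n^{3/4}$ up to $\log p=o(\sqrt{n/s})$. Least squares is a special case.

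## 1 Introduction

Cross-validation (CV) chooses a model by its performance on observations that were not used to fit it; see Stone (1974) and the survey of Arlot and Celisse (2010). For least squares regression of fixed dimension, Shao (1993) proved that CV identifies the true model when the validation set dominates the training set. Yang (2007) treated the comparison of general regression procedures, and Kim et al. (2025) treated quantile regression.

The expectile method of Newey and Powell (1987) replaces the square by an asymmetric quadratic loss. Bousselmi and Ciuperca (2026) fit every submodel by this method on a small training set, and keep the fit with the smallest loss on a large validation set. They let the number $p$ of variables grow, subject to $p<n_{\mathcal A}$, where $n_{\mathcal A}$ is the training size. Their argument rests on the fact that a given over-specified model is less accurate than the true one.

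A very large validation set, however, finds the most accurate of all the fits, whichever model produced it. Moreover, since $n_{\mathcal A}$ is deliberately small, $p$ can be far larger than $n_{\mathcal A}$ while remaining small compared with the sample size $n$. This raises the question studied here: *can irrelevant variables make the selected fit more accurate than that of the true model, and by how much?*

Earlier work does not answer it. For least squares with Gaussian design, a given correct model with $k$ variables has mean squared error proportional to $k/(n_{\mathcal A}-k-1)$ (Breiman and Freedman, 1983). Leeb (2008) studies out-of-sample errors uniformly over large collections of models, in a range where the logarithm of their number is small compared with the sample size. For exhaustive search on a validation set, Ng (1998) gives an upper bound in which irrelevant variables are a source of overfitting. Kobak et al. (2020) show that random variables can act as a ridge penalty for minimum-norm interpolation, a different effect that involves no selection. Finally, oracle inequalities for the hold-out (Massart, 2007; Maillard et al., 2021) and their localized versions for aggregation (Mourtada et al., 2023) compare a procedure with its best candidate, but do not evaluate that candidate. If the true model, with $s$ variables, is used in its place, a bound of the classical form has order
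$$
\frac{s}{n_{\mathcal A}}+\frac{n_{\mathcal A}\log(e+p/n_{\mathcal A})}{n}.
$$
For $p\ge n$ and fixed $s$, this is at best of order $\sqrt{(\log p)/n}$.

The aim of this paper is to evaluate the best candidate and the CV estimator, with their constants. The term $s/n_{\mathcal A}$ turns out to be *divided* by a logarithm of $p$ once $sp^2\gg n_{\mathcal A}^3$. After the split is optimized, this gain exactly offsets the cost of searching through more models, and $p$ disappears from the leading term. To our knowledge, these results are new for least squares as well.

Section 2 presents the model and the assumptions. Section 3 states the results and Section 4 discusses their scope. All proofs are in Section 5.

## 2 Model and methods

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $|\mathcal M|$ for the cardinality of a set. Positive constants $c,C$ do not depend on $n$ and may change from line to line. All limits are taken as $n\to\infty$.

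Consider the model
$$
Y_i=X_i^\top\beta^*+\varepsilon_i,\qquad i=1,\dots,n,
$$
with $\beta^*\in\mathbb R^p$. The true model is $\mathcal M^*=\{j:\beta_j^*\ne0\}$, and $s=|\mathcal M^*|\ge1$. Both $p$ and $s$ may depend on $n$. For a fixed $\tau\in(0,1)$, let
$$
\rho_\tau(x)=|\tau-\mathbb 1_{x<0}|x^2,\qquad h_\tau(x)=2|\tau-\mathbb 1_{x<0}|,\qquad g_\tau(x)=\rho_\tau'(x)=h_\tau(x)x .
$$
The observations are split, independently of their values, into a training set $\mathcal A$ of size $n_{\mathcal A}$ and a validation set $\mathcal V$ of size $n_{\mathcal V}$. We use the following assumptions.

**(A1)** The errors are i.i.d., with $\mathbb E[\varepsilon^2]<\infty$, $\mathbb E[g_\tau(\varepsilon)]=0$ and $\mathbb P[\varepsilon=0]=0$.

**(A2)** The $X_i$ are i.i.d. $\mathcal N(0,I_p)$, independent of the errors.

**(A3)** $s/n_{\mathcal A}\to0$ and $\min_{j\in\mathcal M^*}|\beta_j^*|\ge c$.

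**(A4)** $n_{\mathcal A}\log(e+p/n_{\mathcal A})=o(n_{\mathcal V})$.

When $p=o(n)$, assumption (A4) is equivalent to the condition $n_{\mathcal V}/n_{\mathcal A}\to\infty$ of Bousselmi and Ciuperca (2026).

The candidates are all the models that are identifiable on the training set:
$$
\mathfrak M=\{\mathcal M\subseteq\{1,\dots,p\}:|\mathcal M|\le n_{\mathcal A}\}.
$$
For $\mathcal M\in\mathfrak M$, let $\widehat\beta_{\mathcal M}$ minimize $\sum_{i\in\mathcal A}\rho_\tau(Y_i-X_i^\top\beta)$ over the vectors $\beta\in\mathbb R^p$ supported in $\mathcal M$. The CV expectile model estimator is
$$
\widehat{\mathcal M}_n\in\mathop{\rm arg\,min}_{\mathcal M\in\mathfrak M}CVS(\mathcal M),\qquad
CVS(\mathcal M)=\frac1{n_{\mathcal V}}\sum_{i\in\mathcal V}\rho_\tau(Y_i-X_i^\top\widehat\beta_{\mathcal M}).
$$
For $p\le n_{\mathcal A}$ this is exactly the estimator of Bousselmi and Ciuperca (2026). We measure accuracy by
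$$
R(\mathcal M)=\|\widehat\beta_{\mathcal M}-\beta^*\|^2 .
$$
By (A2), this is also the mean squared error in predicting the conditional expectile of a new observation. Let $\widetilde{\mathcal M}_n$ be a minimizer of $R$ over $\mathfrak M$.

Put $\mu_l=\mathbb E[h_\tau(\varepsilon)^l]$ and
$$
\sigma^2=\frac{\mathbb E[g_\tau(\varepsilon)^2]}{\mu_1^2},\qquad
\vartheta=\frac{\mu_1^2}{\mu_2},\qquad
Q_n=\frac{\big\|\sum_{i\in\mathcal A}g_\tau(\varepsilon_i)X_{i,\mathcal M^*}\big\|^2}{\sum_{i\in\mathcal A}g_\tau(\varepsilon_i)^2}.
$$
We have $\vartheta\le1$, with equality only for $\tau=1/2$. The variable $Q_n$ has the $\chi^2_s$ distribution, so $Q_n/s$ and $s/Q_n$ are $O_{\mathbb P}(1)$. Our benchmark is the error of the true model, which satisfies (Lemma 5.1)
$$
R(\mathcal M^*)=(1+o_{\mathbb P}(1))\,\sigma^2Q_n/n_{\mathcal A}. \tag{1}
$$

## 3 Asymptotic behavior of the estimation error

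### 3.1 Case of the most accurate submodel

The first result concerns the training set alone. It describes what an unlimited validation set could achieve.

**Theorem 3.1.** *Suppose that (A1)–(A3) hold.*

*(i) If $sp^2/n_{\mathcal A}^3$ is bounded, then $R(\mathcal M^*)/R(\widetilde{\mathcal M}_n)=O_{\mathbb P}(1)$. If $sp^2/n_{\mathcal A}^3\to0$, this ratio converges to $1$ in probability.*

*(ii) If $sp^2/n_{\mathcal A}^3\to\infty$, then $|\widetilde{\mathcal M}_n|/n_{\mathcal A}\to1$ in probability, and*
$$
\frac{R(\mathcal M^*)}{R(\widetilde{\mathcal M}_n)}=(1+o_{\mathbb P}(1))\,\frac1\vartheta\,\log\frac{sp^2}{n_{\mathcal A}^3}.
$$

The mechanism can be described informally. The normal equations of the relevant variables force every correct model to fit a certain amount of training noise. Irrelevant columns that all lean in one direction can produce this fitted noise with very small coefficients, so that the relevant coefficients no longer have to. A column is usable only if it is almost orthogonal to the residual scores, which leaves about $p\sqrt{s/n_{\mathcal A}}$ columns. Choosing $n_{\mathcal A}$ of them allows a common component of squared size $2\log(p\sqrt{s/n_{\mathcal A}}/n_{\mathcal A})$. This is the logarithm in (ii).

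**Remark 3.1.** Correlation cannot increase the gain in (ii). Suppose $X_i\sim\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite, and measure the error in the norm defined by $\Sigma$. Then the right-hand side in (ii) remains an upper bound on the gain of every model containing $\mathcal M^*$. Indeed, this bound uses only Lemma 5.1 and the union bound of Lemma 5.3, and both apply after each model is whitened separately.

### 3.2 Case of the CV expectile estimator

With a finite validation set, the search also fits the validation noise. Define
$$
\Lambda_n=\log\Big(\frac{sp^2}{n_{\mathcal A}^3}+\frac{p^2}{n_{\mathcal A}n_{\mathcal V}}\Big).
$$

**Theorem 3.2.** *Suppose that (A1)–(A4) hold and $\Lambda_n\to\infty$. Then $\mathbb P[\mathcal M^*\subseteq\widehat{\mathcal M}_n]\to1$, the ratio $|\widehat{\mathcal M}_n|/n_{\mathcal A}$ converges to $1$ in probability, and*
$$
R(\widehat{\mathcal M}_n)=(1+o_{\mathbb P}(1))\,\sigma^2\Big(\frac{\vartheta\,Q_n}{n_{\mathcal A}\Lambda_n}+\frac{n_{\mathcal A}\Lambda_n}{n_{\mathcal V}}\Big). \tag{2}
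$$
*In particular, $R(\widehat{\mathcal M}_n)/R(\mathcal M^*)\to0$ in probability if and only if $n_{\mathcal A}^2\Lambda_n=o(s\,n_{\mathcal V})$.*

For example, let $s$ be fixed, $n_{\mathcal A}\sim n^{1/3}$ and $p\sim n^{2/3}$. Then almost all the selected variables are irrelevant, and yet
$$
\frac{R(\widehat{\mathcal M}_n)}{R(\mathcal M^*)}=(1+o_{\mathbb P}(1))\,\frac{3\vartheta}{\log n}.
$$

In (2), the dimension and the training size enter through the product $n_{\mathcal A}\Lambda_n$. A larger $p$ can therefore be offset by a smaller training set.

**Corollary 3.1.** *Suppose that (A1), (A2) and the condition on $\beta^*$ in (A3) hold. Let $L_n=\log(p^2/\sqrt{sn^3})$, and suppose that $L_n\to\infty$ and $L_n=o(\sqrt{n/s})$. If $n_{\mathcal A}\sim\sqrt{\vartheta sn}/L_n$, then*
$$
R(\widehat{\mathcal M}_n)=(1+o_{\mathbb P}(1))\,\sigma^2\Big(1+\frac{Q_n}s\Big)\sqrt{\frac{\vartheta s}{n}} .
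$$
*If moreover $s\to\infty$, this is $(2+o_{\mathbb P}(1))\sigma^2\sqrt{\vartheta s/n}$, and no split satisfying the assumptions of Theorem 3.2 gives a smaller first-order error.*

**Remark 3.2.** If $p\ge n$, then $\Lambda_n\ge\log(n_{\mathcal V}/n_{\mathcal A})\to\infty$. The optimality statement then covers every split satisfying (A3) and (A4).

## 4 Conclusion

When $sp^2\gg n_{\mathcal A}^3$, a large validation set rejects the true model because more accurate fits exist. These fits are almost saturated, although a model of the same size chosen in advance would be very inaccurate. The threshold does not depend on $\tau$. An asymmetric loss multiplies the relative gain by $1/\vartheta>1$.

The comparison is with the true model fitted on the *training set*, which is the benchmark inherent in the criterion $CVS$. Fitted on all the observations, the true model has the smaller error $O_{\mathbb P}(s/n)$. The results thus describe the CV estimator and are not a recommendation to add noise variables. We have not determined the limiting gain when $sp^2/n_{\mathcal A}^3$ tends to a positive constant, and our construction uses the independent Gaussian design.

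## 5 Proofs of main results

We abbreviate $m=n_{\mathcal A}$, $v=n_{\mathcal V}$, $S=\mathcal M^*$ and $d_M=\widehat\beta_M-\beta^*$, and we drop the index $\tau$. All models $M$ belong to $\mathfrak M$. "With high probability" (w.h.p.) means with probability tending to one.

Let $X$ be the $m\times p$ training matrix, with columns $x_j$. Let $X_M$ be its submatrix with columns in $M$, and $P_M$ the projection onto their span. The vector of training errors is $\varepsilon$, and $\mathbf g=g(\varepsilon)$, coordinate by coordinate. Thus $\|\mathbf g\|^2/m\to\mu_1^2\sigma^2>0$ in probability. Put
$$
D=\operatorname{diag}(h(\varepsilon_i))_{i\in\mathcal A},\qquad z=X_S^\top\mathbf g,\qquad \varphi=\frac{\|z\|}{\sqrt{m\mu_2}},\qquad
\omega=\frac{\sum_{i\in\mathcal V}g(\varepsilon_i)X_i}{\big(\sum_{i\in\mathcal V}g(\varepsilon_i)^2\big)^{1/2}} .
$$
Then $\varphi^2=(1+o_{\mathbb P}(1))\vartheta\sigma^2Q_n=o_{\mathbb P}(m)$. The vector $\omega$ is $\mathcal N(0,I_p)$ and is independent of $X$ and of all the errors. For Theorem 3.1, any vector with these properties may be used as $\omega$.

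Besides Bernstein's inequality, we use three standard facts.

- **(G1)** The singular values of an $a\times b$ standard Gaussian matrix are at most $\sqrt a+\sqrt b+t$ and, if $a\ge b$, at least $\sqrt a-\sqrt b-t$. Each bound fails with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001).
- **(G2)** A 1-Lipschitz function $F$ of a standard Gaussian vector satisfies $\mathbb P[\pm(F-\mathbb EF)\ge t]\le e^{-t^2/2}$.
- **(G3)** If $P$ projects onto a uniformly random $k$-dimensional subspace of $\mathbb R^m$ and $e$ is a unit vector, then $\mathbb P[\|Pe\|^2\le x]\le(3mx/k)^{k/2}$ for all $x>0$ (a consequence of Dasgupta and Gupta, 2003, Lemma 2.2).

The slopes of $g$ lie in $[c_\tau,2]$, where $c_\tau=2\min(\tau,1-\tau)$. For a subspace $E\subseteq\mathbb R^m$, let $F_E$ minimize $\sum_i\rho(\varepsilon_i-f_i)$ over $f\in E$, so that $P_E\,g(\varepsilon-F_E)=0$. For $f\in E$,
$$
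c_\tau\|F_E-f\|^2\le\langle g(\varepsilon-f)-g(\varepsilon-F_E),F_E-f\rangle=\langle P_E\,g(\varepsilon-f),F_E-f\rangle .
$$
Hence, for all $f\in E$ and $f'\in\mathbb R^m$,
$$
c_\tau\|F_E-f\|\le\|P_E\,g(\varepsilon-f')\|+2\|f-f'\|. \tag{3}
$$
If $M\supseteq S$ and $E$ is the span of $X_M$, then $Xd_M=F_E$. In particular,
$$
\|P_M\mathbf g\|\le2\|Xd_M\|. \tag{4}
$$

### 5.1 Bounds valid for all models

The set $\mathcal Z=\{f\in\mathbb R^m:X_S^\top g(\varepsilon-f)=0\}$ contains $Xd_M$ for every $M\supseteq S$.

**Lemma 5.1.** *Under (A1)–(A3):*

*(a) If $t_n=o_{\mathbb P}(\sqrt m)$, then $\|z-X_S^\top Df\|\le o_{\mathbb P}(\sqrt m)\|f\|$, uniformly over $f\in\mathcal Z$ with $\|f\|\le t_n$.*

*(b) $\inf_{f\in\mathcal Z}\|f\|\ge(1-o_{\mathbb P}(1))\varphi$.*

*(c) $\|z\|=(1+o_{\mathbb P}(1))m\mu_1\|d_S\|$. Hence (1) holds and $\varphi^2=(1+o_{\mathbb P}(1))\vartheta mR(S)$.*

**Proof.** Apply (G1) separately to the rows with positive and with negative errors. This gives, in operator norm,
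$$
m^{-1}X_S^\top D^lX_S=\mu_lI_s+o_{\mathbb P}(1),\qquad l=0,1,2. \tag{5}
$$
The vector $g(\varepsilon-f)-\mathbf g+Df$ has norm at most $2\|f\|$ and is supported in $I=\{i:|\varepsilon_i|\le|f_i|\}$. For every $\eta>0$,
$$
|I|\le|\{i:|\varepsilon_i|\le\eta\}|+t_n^2/\eta^2 .
$$
Since $\mathbb P[\varepsilon=0]=0$, we have $|I|=o_{\mathbb P}(m)$ uniformly in $f$. For fixed $\delta\in(0,1)$, (G1) and a union bound show that w.h.p. every submatrix of $X_S$ with at most $\delta m$ rows has norm at most $\sqrt s+3\sqrt{\delta m\log(e/\delta)}$. Letting $\delta\to0$ proves (a).

For (b), use (a) with $t_n=\varphi$, together with $\|X_S^\top D\|=(1+o_{\mathbb P}(1))\sqrt{m\mu_2}$.

For (c), write $z=X_S^\top\widetilde DX_Sd_S$, where $\widetilde D$ is diagonal with entries in $[c_\tau,2]$. By (5), $\|X_Sd_S\|\le C\varphi$ w.h.p. Now apply (a) to $f=X_Sd_S$, and use (5) with $l=1$. ∎

The model $\widehat{\mathcal M}_n$ minimizes
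$$
\Delta(M)=\frac2{\mu_1}\Big(CVS(M)-\frac1v\sum_{i\in\mathcal V}\rho(\varepsilon_i)\Big).
$$

**Lemma 5.2.** *Under (A1)–(A4),*
$$
\Delta(M)=q_M\|d_M\|^2-2\widehat\sigma v^{-1/2}\langle\omega,d_M\rangle ,
$$
*where $\widehat\sigma$ does not depend on $M$ and converges to $\sigma$ in probability. W.h.p., $c\le q_M\le C$ for all $M$. For every sequence $t_n\to0$, $q_M=1+o_{\mathbb P}(1)$ uniformly over the models with $\|d_M\|\le t_n$. Finally, $|\langle\omega,d_M\rangle|\le o_{\mathbb P}(\sqrt v)\|d_M\|$ uniformly in $M$.*

**Proof.** We have $\rho(x-t)-\rho(x)=-g(x)t+\widetilde ht^2/2$, where $\widetilde h\in[c_\tau,2]$, and $\widetilde h=h(x)$ if $|t|<|x|$. This gives the formula, with
$$
\widehat\sigma^2=\frac1{v\mu_1^2}\sum_{i\in\mathcal V}g(\varepsilon_i)^2,\qquad q_M=\frac1{v\mu_1}\sum_{i\in\mathcal V}\widetilde h_iU_i^2,\qquad U_i=\frac{X_i^\top d_M}{\|d_M\|}.
$$
Given $X$ and all the errors, the $U_i$ are i.i.d. $\mathcal N(0,1)$. If $\|d_M\|\le t_n$, then for every fixed $K$,
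$$
|\widetilde h_i-h(\varepsilon_i)|\le2\,\mathbb 1_{|\varepsilon_i|\le Kt_n}+2\,\mathbb 1_{|U_i|>K}.
$$
Consider the averages over $\mathcal V$ of $U_i^2$, $h(\varepsilon_i)U_i^2$, $\mathbb 1_{|\varepsilon_i|\le Kt_n}U_i^2$ and $\mathbb 1_{|U_i|>K}U_i^2$. By Bernstein's inequality, each deviates from its conditional mean by a fixed amount with probability at most $2e^{-cv}$. By (A4), $\log|\mathfrak M|=o(v)$. A union bound, followed by $K\to\infty$, proves the claims on $q_M$. The last claim is the usual bound on the maximum of $|\mathfrak M|$ standard Gaussian variables. ∎

Let $\nu_M$ be the norm of the matrix obtained by adding the row $\omega_M^\top$ to $X_M$. By Lemma 5.1(b), uniformly over $M\supseteq S$,
$$
(1-o_{\mathbb P}(1))\varphi^2+\langle\omega,d_M\rangle^2\le\nu_M^2\|d_M\|^2. \tag{6}
$$
The next lemma bounds $\nu_M$ for the models whose error is small.

**Lemma 5.3.** *Under (A1)–(A3), for each $\eta\in(0,1]$ there is $\lambda_0$ such that the following holds w.h.p. For all integers $\lambda\ge\lambda_0$ and all $M\supseteq S$,*
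$$
\|d_M\|^2\le e^\lambda m^2/p^2\quad\Longrightarrow\quad\nu_M^2\le(|M|+\eta m)\lambda .
$$

**Proof.** Condition on errors for which $\|\mathbf g\|^2\ge cm$. Fix $\lambda$ and $k=|M|$, and put $T=(k+\eta m)\lambda$. By (4), the hypothesis of the implication gives
$$
\|P_M\mathbf g\|^2/\|\mathbf g\|^2\le C\nu_M^2e^\lambda m/p^2 .
$$
By rotation invariance, the span of $X_M$ is uniformly distributed and is independent of $(X_M^\top X_M,\omega)$, hence of $\nu_M$. There are at most $(ep/k)^k$ models of size $k$. By (G3), the expected number of them that violate the implication is at most
$$
\mathbb E\Big[\Big(\frac{C\nu^2e^\lambda m^2}{k^3}\Big)^{k/2};\ \nu^2>T\Big]
\le e^{k\lambda/2+Cm}\,\mathbb E\big[(\nu^2/m)^{k/2};\ \nu^2>T\big],
$$
where $\nu$ is the norm of an $(m+1)\times k$ standard Gaussian matrix. Here we used $(m/k)^k\le e^m$.

Let $\delta=\eta/16$. If $\lambda_0$ is large enough, every $x\ge\eta m\lambda_0$ satisfies $(x/m)^{k/2}\le e^{\delta x}$ and, by (G1), $\mathbb P[\nu^2>x]\le e^{-(1/2-\delta)x}$. The last expectation is then at most $2e^{-(1/2-2\delta)T}$. Since $T\le2m\lambda$, the whole bound is at most
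$$
2e^{Cm-\eta m\lambda/4}\le2e^{-\eta m\lambda/8},
$$
after increasing $\lambda_0$. Its sum over $k\le m$ and $\lambda\ge\lambda_0$ tends to zero. ∎

### 5.2 Construction of an accurate over-specified model

To attain (6), the irrelevant variables must receive almost equal coefficients. We achieve this by choosing columns whose uncontrolled parts nearly sum to zero. This is a vector balancing problem, of the kind studied by Turner et al. (2020). The combination of a second moment bound with concentration used below is due to Frieze (1990).

Let $\mathbf 1=(1,\dots,1)^\top\in\mathbb R^k$ and $\Pi=\mathbf 1\mathbf 1^\top/k$.

**Lemma 5.4.** *Fix $\delta\in(0,1)$. Let $m'\le m$, $m/2\le k\le m$, and $m,K\to\infty$. Take $k$ groups of $K$ independent $\mathcal N(0,I_{m'})$ vectors. Call a selection any $m'\times k$ matrix whose $j$th column comes from group $j$. Let $\mathcal G$ be a closed set of matrices such that*
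$$
\mathbb P\big[G(I-(1-\delta)\Pi)\in\mathcal G\big]\ge1/2,
$$
*where $G$ is standard Gaussian. Then the smallest Frobenius distance from a selection to $\mathcal G$ has expectation $o(\sqrt m)$, uniformly in $\mathcal G$.*

**Proof.** The density of $G(I-(1-\delta)\Pi)$ with respect to the law of $G$ is
$$
\psi(N)=\delta^{-m'}\exp\big(-(\delta^{-2}-1)\|N\mathbf 1\|^2/(2k)\big).
$$
Let $Z$ be the average of $\psi\,\mathbb 1_{\mathcal G}$ over all selections. Then $\mathbb EZ\ge1/2$.

If two selections $N_1,N_2$ share $l$ columns, their row sums have correlation $l/k$. A Gaussian integral gives
$$
\mathbb E[\psi(N_1)\psi(N_2)]=\big(1-(1-\delta^2)^2l^2/k^2\big)^{-m'/2}\le e^{l/\delta^2}.
$$
For a uniformly chosen pair, $l$ is binomial with parameters $k$ and $1/K$. Thus $\mathbb EZ^2\le\exp(ke^{1/\delta^2}/K)=e^{o(m)}$, and $\mathbb P[Z>0]\ge(\mathbb EZ)^2/\mathbb EZ^2\ge e^{-o(m)}$.

The smallest distance $F$ is a 1-Lipschitz function of all the Gaussian entries, and it vanishes when $Z>0$. By (G2),
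$$
e^{-o(m)}\le\mathbb P[F=0]\le e^{-(\mathbb EF)^2/2},
$$
which proves the lemma. ∎

We treat two settings together:

- for Theorem 3.1(ii), $r=s/m$ and $B=0$;
- for Theorem 3.2, $r=s/m+m/v$ and $B=\sigma^2m\Lambda/v$.

In both, $\Lambda=\log(p^2r/m^2)\to\infty$, and we put $A=\varphi^2/(m\Lambda)$. Since $r\to0$, we have $p/m\to\infty$ and eventually $\Lambda\le2\log(p/m)$. Using (A4) in the second setting, we obtain
$$
A+B=o_{\mathbb P}(1),\qquad A+B=O_{\mathbb P}(\Lambda r),\qquad A+B\ge r/\Lambda^2\ \text{ w.h.p.} \tag{7}
$$

**Proposition 5.1.** *In either setting, for each $\eta\in(0,1/4)$ there exists w.h.p. a model $M\supseteq S$ such that*
$$
\|d_M\|\le(1+5\eta)\sqrt{A+B},\qquad \frac{\langle\omega,d_M\rangle}{\sqrt{m\Lambda}}\ge\sqrt B-6\eta\sqrt{A+B}.
$$

**Proof.** Constants may depend on $\eta$, but not on the parameter $\delta$ introduced in Step 3. Inequalities between random quantities hold w.h.p. Put
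$$
k=\lfloor(1-\eta)m\rfloor,\qquad \ell=(1+3\eta)\sqrt{A+B},\qquad \xi=\eta\varphi+\ell\sqrt m .
$$
Then $\ell=o_{\mathbb P}(1)$, $\xi=o_{\mathbb P}(\sqrt m)$ and $\varphi\le\xi/\eta$.

*Step 1: the target vector of fitted noise.* This step uses only $X_S$ and the errors. Choose a unit vector $e_0$ orthogonal to $\mathbf g$ and to the columns of $X_S$ and $DX_S$. Let $\theta\in\mathbb R^s$ minimize
$$
\sum_{i\in\mathcal A}h(\varepsilon_i)^{-1}\rho\big((\varepsilon-\xi e_0-DX_S\theta)_i\big),
$$
and put $f_0=DX_S\theta+\xi e_0$.

The first-order condition says that $f_0\in\mathcal Z$. Thus $z=X_S^\top\widetilde Df_0$ for a diagonal $\widetilde D$ with entries in $[c_\tau,2]$. By (5), $\|\theta\|\le C\xi/\sqrt m$ and $\|f_0\|\le C\xi$. Since $X_S^\top De_0=0$, Lemma 5.1(a) and (5) yield
$$
\|DX_S\theta\|=\varphi+o_{\mathbb P}(\xi).
$$

Let $g_0=g(\varepsilon-f_0)$. We have $\|g_0-\mathbf g\|\le2\|f_0\|$ and $\|X_S^\top D\mathbf g\|=O_{\mathbb P}(\sqrt{sm})$. Hence $\|g_0\|\ge c\sqrt m$ and
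$$
|\langle f_0,g_0\rangle|\le\|\theta\|\,\|X_S^\top D\mathbf g\|+2\|f_0\|^2=o_{\mathbb P}(\xi\sqrt m).
$$
The projection $f_1$ of $f_0$ onto $g_0^\perp$ therefore satisfies $\|f_1-f_0\|=o_{\mathbb P}(\xi)$.

Let $E$ be the span of $f_1$ and the columns of $X_S$, and put $f=F_E$. Since $g_0\perp E$, inequality (3), applied to the pair $(f_1,f_0)$, gives $\|f-f_0\|=o_{\mathbb P}(\xi)$. Consequently,
$$
\|f\|\le\varphi+(1+o_{\mathbb P}(1))\xi,\qquad\langle f,e_0\rangle=(1+o_{\mathbb P}(1))\xi. \tag{8}
$$
The vector $\widehat g=g(\varepsilon-f)$ has norm of order $\sqrt m$. It is orthogonal to $f$ and to the columns of $X_S$. Thus $e_1=f/\|f\|$ and $e_2=\widehat g/\|\widehat g\|$ are orthonormal, and (8) gives
$$
\langle e_1,e_0\rangle\ge\eta/2,\qquad\|f\|\ge\ell\sqrt m/2. \tag{9}
$$

*Step 2: admissible columns.* Define
$$
\alpha=\frac{\|f\|}{\ell\sqrt k},\qquad w=\frac{\sqrt{m\Lambda B}}{\ell\sqrt k}.
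$$
By (8) and $\varphi^2=m\Lambda A$,
$$
\sqrt{\alpha^2+w^2}\le\frac{1+\eta+o_{\mathbb P}(1)}{(1+3\eta)\sqrt{1-\eta}}\sqrt\Lambda\le\sqrt{(1-\eta)\Lambda}.
$$

Condition on $X_S$ and the errors. For $j\notin S$, write $x_j=\alpha_je_1+\zeta_je_2+y_j$ with $y_j\in\{e_1,e_2\}^\perp$. All the $\alpha_j,\zeta_j,\omega_j,y_j$ are independent and standard Gaussian. Call $j$ *admissible* if
$$
|\alpha_j-\alpha|\le1/\Lambda,\qquad|\omega_j-w|\le1/\Lambda,\qquad|\zeta_j|\le\ell/\Lambda .
$$
This event has probability at least $c\ell\Lambda^{-3}e^{-(1-\eta)\Lambda/2}$. By (7), $\ell\ge\sqrt r/\Lambda$, and by definition $p\sqrt r=me^{\Lambda/2}$. The number of admissible indices is therefore binomial with mean at least $cm\Lambda^{-4}e^{\eta\Lambda/2}$.

W.h.p. we can thus form $k$ disjoint groups of $K=\lfloor\Lambda\rfloor$ admissible indices. The groups are formed without looking at the $y_j$.

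*Step 3: balancing.* Fix a small $\delta>0$. Let $P^\perp$ project onto the orthogonal complement of $e_1$, $e_2$ and the columns of $X_S$. Let $\mathcal G$ be the set of matrices $N$, with $k$ columns in $\{e_1,e_2\}^\perp$, such that
$$
\|N\|\le3\sqrt m,\qquad\|N\mathbf 1\|\le2\delta\sqrt{mk},\qquad
\|P^\perp Nb\|\ge\frac\eta4\sqrt m\,\|b\|\ \text{ for all }b\perp\mathbf 1 .
$$
By (G1), this set satisfies the hypothesis of Lemma 5.4 with $m'=m-2$. For the third condition, note that $G(I-(1-\delta)\Pi)b=Gb$ when $b\perp\mathbf 1$, and that
$$
\sqrt{m-s-2}-\sqrt{k-1}\ge(\eta/2-o(1))\sqrt m .
$$
Apply Lemma 5.4 to the $y_j$. It provides a set $J$ of $k$ admissible indices for which
$$
X_J=\alpha e_1\mathbf 1^\top+N+N',\qquad N\in\mathcal G,\qquad\|N'\|\le\delta\sqrt m. \tag{10}
$$
The matrix $N'$ also absorbs the terms $(\alpha_j-\alpha)e_1+\zeta_je_2$, whose Frobenius norm is at most $2\sqrt k/\Lambda$. Put $M=S\cup J$. For large $n$, $|M|\le m$.

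*Step 4: the smallest singular value of $X_M$.* Take $u\in\mathbb R^s$ and $b=b'+t\mathbf 1/\sqrt k$ with $b'\perp\mathbf 1$. Put
$$
W=X_Su+t\alpha\sqrt k\,e_1,\qquad V=W+Nb'.
$$
Applying $P^\perp$ to $V$ gives $\sqrt m\|b'\|\le C\|V\|$, and hence $\|W\|\le C\|V\|$. Taking the inner product of $W$ with $e_0$ and using (9) gives $|t|\alpha\sqrt k\le C\|V\|$. It follows that $\|X_Su\|\le C\|V\|$.

By (9), $\alpha\sqrt k\ge\sqrt m/2$. Together with (5), these bounds give $\|V\|\ge c\sqrt m\|(u,b)\|$. By (10), $\|X_Su+X_Jb-V\|\le3\delta\sqrt m\|b\|$. For small $\delta$, the smallest singular value of $X_M$ is therefore at least $c\sqrt m$.

*Step 5: the fit of $M$.* Let $d^0$ equal $\ell/\sqrt k$ on $J$ and zero elsewhere. By (10),
$$
\|Xd^0-f\|\le3\delta\ell\sqrt m .
$$
Also $\|X_M^\top\widehat g\|=\|\widehat g\|\,\|\zeta_J\|\le Cm\ell/\Lambda$. By Step 4, $\|P_M\widehat g\|\le C\ell\sqrt m/\Lambda$.

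Apply (3) to the span of $X_M$ and the pair $(Xd^0,f)$, and use Step 4 again. If $\delta$ was fixed small enough, we get
$$
\|d_M-d^0\|\le C(\delta+1/\Lambda)\ell\le\eta\ell .
$$
Since $\|d^0\|=\ell$, this proves the first inequality of the proposition. Finally, $\|\omega_M\|\le2\sqrt{m\Lambda}$, so
$$
\langle\omega,d_M\rangle\ge\ell\sqrt k\,(w-1/\Lambda)-2\eta\ell\sqrt{m\Lambda}\ge\sqrt{m\Lambda}\,(\sqrt B-3\eta\ell).
$$
As $\ell\le2\sqrt{A+B}$, the second inequality follows. ∎

We also record the matching constraint. Use Lemma 5.3 with $\lambda=\lceil\Lambda+2\log\Lambda\rceil$ and $\eta$ arbitrarily small, and insert the result into (6). Uniformly over $M\supseteq S$ with $\|d_M\|^2\le\Lambda^2r$, we obtain
$$
A+\frac{\langle\omega,d_M\rangle^2}{m\Lambda}\le\Big(\frac{|M|}m+o_{\mathbb P}(1)\Big)\|d_M\|^2. \tag{11}
$$

### 5.3 Proofs of the theorems

**Proof of Theorem 3.1.** Write $M=\widetilde{\mathcal M}_n$. Since $R(M)\le R(S)=O_{\mathbb P}(s/m)$, assumption (A3) implies that $M\supseteq S$ w.h.p.

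*We first prove (ii).* Proposition 5.1 gives $R(M)\le(1+o_{\mathbb P}(1))A$. Inequality (11) gives $A\le(|M|/m+o_{\mathbb P}(1))R(M)$. Since $|M|\le m$, both $R(M)/A$ and $|M|/m$ converge to one in probability. By Lemma 5.1(c), $A=(1+o_{\mathbb P}(1))\vartheta R(S)/\Lambda$, which proves (ii).

*We now prove (i).* If $sp^2/m^3$ is bounded, then $p^2R(M)/m^2=O_{\mathbb P}(1)$. Lemma 5.3 gives $\nu_M^2=O_{\mathbb P}(m)$. The first claim follows from (6) and Lemma 5.1(c).

Suppose that $sp^2/m^3\to0$. For $j\notin S$, now put $\zeta_j=x_j^\top\mathbf g/\|\mathbf g\|$. These variables are i.i.d. $\mathcal N(0,1)$. By (4),
$$
\|\zeta_{M\setminus S}\|\le2\nu_M^2\|d_M\|/\|\mathbf g\|=O_{\mathbb P}(\sqrt s).
$$
For a large constant $L$, the set $M\setminus S$ therefore belongs, with probability as close to one as we wish, to
$$
\mathcal J=\{J\subseteq S^c:\|\zeta_J\|^2\le Ls\}.
$$
Since $\mathbb Ee^{-t\zeta_j^2}\le t^{-1/2}$, the choice $t=(p/s)^{2/3}$ gives
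$$
\mathbb E|\mathcal J|\le e^{tLs}(1+t^{-1/2})^p\le\exp\big((L+1)(sp^2)^{1/3}\big)=e^{o(m)}.
$$
The family $\mathcal J$ is closed under taking subsets, so $2^{|J|}\le|\mathcal J|$ for each member $J$. Hence $\log|\mathcal J|$ and $\max_{J\in\mathcal J}|J|$ are both $o_{\mathbb P}(m)$.

Let $e$ be the unit vector in the direction of $DX_Sz$. Decompose it along $\mathbf g$ and a unit vector $e'\perp\mathbf g$. Given $X_S$ and the errors, the variables $x_j^\top e'$, $j\notin S$, are i.i.d. $\mathcal N(0,1)$ and independent of $\mathcal J$. By (G2) and a union bound,
$$
\max_{J\in\mathcal J}\|X_J^\top e\|\le\sqrt{Ls}+\max_{J\in\mathcal J}\|X_J^\top e'\|=o_{\mathbb P}(\sqrt m).
$$

Let $u$ be the restriction of $d_M$ to $S$. Apply Lemma 5.1(a) to $f=Xd_M$, whose norm is $O_{\mathbb P}(\sqrt m)\|d_S\|$, and take the inner product with $z/\|z\|$. With (5) and the last display, this gives
$$
\|z\|\le m\mu_1\|u\|+o_{\mathbb P}(m)\|d_S\|.
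$$
By Lemma 5.1(c), $\|d_M\|\ge\|u\|\ge(1-o_{\mathbb P}(1))\|d_S\|$. This proves the second claim. ∎

**Proof of Theorem 3.2.** Write $M=\widehat{\mathcal M}_n$ and $x=\|d_M\|^2$. By Lemma 5.2,
$$
cx-o_{\mathbb P}(1)\sqrt x\le\Delta(M)\le\Delta(S)=o_{\mathbb P}(1).
$$
Thus $x=o_{\mathbb P}(1)$. It follows that $M\supseteq S$ w.h.p. and that $q_M=1+o_{\mathbb P}(1)$.

We have $\widehat\sigma\sqrt{m\Lambda/v}=(1+o_{\mathbb P}(1))\sqrt B$. Comparing $M$ with the model of Proposition 5.1, and letting $\eta\to0$, gives
$$
\Delta(M)\le A-B+o_{\mathbb P}(A+B). \tag{12}
$$

*We first bound the order of $x$.* Since $|\langle\omega,d_M\rangle|\le\nu_M\sqrt x$, Lemma 5.2 and (12) give, w.h.p.,
$$
x\le C(A+B+\nu_M^2/v).
$$
Lemma 5.3 with $\eta=1$ gives $\nu_M^2\le2m(\Lambda+1+\log_+(x/r))$. Since $r\ge m/v$ and $\log_+t\le\sqrt t$, we get
$$
\nu_M^2/v\le CB+2\sqrt{xm/v}\le CB+C\sqrt{xB}.
$$
Hence $x\le C(A+B)$ w.h.p. By (7), inequality (11) applies to $M$.

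*We now identify the constant.* Put $\kappa=|M|/m\le1$ and $y=\langle\omega,d_M\rangle/\sqrt{m\Lambda}$. Inequality (11) reads $A+y^2\le\kappa x+o_{\mathbb P}(A+B)$. Therefore
$$
\begin{aligned}
\Delta(M)&=x-2\sqrt B\,y+o_{\mathbb P}(A+B)\\
&\ge A-B+(1-\kappa)x+(y-\sqrt B)^2+o_{\mathbb P}(A+B).
\end{aligned}
$$
Comparison with (12) shows that each of $(1-\kappa)x$, $(y-\sqrt B)^2$ and $\Delta(M)-(A-B)$ is $o_{\mathbb P}(A+B)$. The first line then gives
$$
x=(1+o_{\mathbb P}(1))(A+B),
$$
and so $\kappa\to1$ in probability. Since $A=(1+o_{\mathbb P}(1))\vartheta\sigma^2Q_n/(m\Lambda)$, this is (2).

Dividing (2) by (1), we obtain
$$
\frac{R(M)}{R(S)}=(1+o_{\mathbb P}(1))\Big(\frac\vartheta\Lambda+\frac{m^2\Lambda}{vQ_n}\Big).
$$
The last assertion follows because $Q_n/s$ and $s/Q_n$ are $O_{\mathbb P}(1)$. ∎

**Proof of Corollary 3.1.** The hypotheses imply $n/s\to\infty$, $s/m\to0$ and $v\sim n$. Moreover,
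$$
\frac{sp^2}{m^3}\sim\vartheta^{-3/2}L_n^3e^{L_n},\qquad\frac{p^2}{mv}\sim\vartheta^{-1/2}L_ne^{L_n},
$$
so $\Lambda_n\sim L_n$. Since $p/m\sim\vartheta^{-1/2}L_ne^{L_n/2}(n/s)^{1/4}$, we also have
$$
m\log(e+p/m)\le C\sqrt{sn}\,\log(n/s)=o(n),
$$
which is (A4). Substituting $m\Lambda_n\sim\sqrt{\vartheta sn}$ into (2) proves the first claim.

If $s\to\infty$, then $Q_n/s\to1$ in probability. For any split covered by Theorem 3.2, the second claim follows from (2) and
$$
\frac{\vartheta s}{m\Lambda_n}+\frac{m\Lambda_n}v\ge2\sqrt{\frac{\vartheta s}n}.
$$
∎
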